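# How to compute divided differences of the exponential and of tabulated data stably with respect to the knots?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divided differences at complex knots can be computed with a small backward error in the function values. This guarantee may leave no correct digit in a result that is well determined by the knots. We give an algorithm whose backward error lies in the knots. For the exponential function and arbitrary complex knots $z_0,\dots,z_N$, the computed divided difference is exact for knots moved by $O(N^{5/2})\varepsilon$, with a relative change of the same order in every difference $z_j-z_k$. Here $\varepsilon$ is the unit roundoff. For tabulated values at distinct complex knots the same bound on the differences holds, and the values are not perturbed. A mixed forward–backward version holds for rational functions in factored form and for their products with the exponential, the zeros and poles being perturbed as well.

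We use the standard rounding model with an accurate scalar exponential. The cost is cubic up to logarithmic factors. We need $1/\varepsilon$ to exceed a polynomial in the size of the problem and in the logarithm of the ratio of its length scales. The proof rests on a converse of Cauchy's estimate: for these problems, the integral of the modulus along the best contour equals, up to polynomial factors, the modulus of the result plus its sensitivity to the points.

*AMS subject classification:* 65D05, 65G50, 30E20

## 1. Introduction

We study the computation of the divided difference $f[z_0,\dots,z_N]$ at complex knots. Put $\omega(t)=\prod_{j=0}^N(t-z_j)$. For distinct knots and values $f_j=f(z_j)$, Smoktunowicz, Kosowski and Wróbel [12] gave an algorithm with error at most

$$O(N)\,\varepsilon\sum_{j=0}^N\frac{|f_j|}{|\omega'(z_j)|}.\tag{1}$$

Equivalently, its result is exact for slightly perturbed values $f_j$.

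Little more can be asked if the $f_j$ are uncertain. If $f$ is a known function, or if the $f_j$ are exact, then (1) can be far too large. For $f=\exp$ and $z_j=2ij$, the divided difference is well conditioned as a function of the knots, but the sum in (1) exceeds it by a factor $1.18^N$ (see Section 5). We therefore look for a backward error in the knots. Known functions and tabulated data can be treated together through the following problem.

**Problem R.** Let $A\subset\mathbb C$ be a finite set with at least two points, let $m_a$ $(a\in A)$ be integers, and let $\tau\in\{0,1\}$. Put

$$F(t)=e^{\tau t}\prod_{a\in A}(t-a)^{m_a},\qquad P=\{a\in A: m_a<0\}.$$

Given complex weights $\lambda_a$ $(a\in P)$, compute

$$c=\sum_{a\in P}\lambda_a\operatorname{Res}_aF.\tag{2}$$

The main special cases are these.

* For $F=e^t/\omega$ and unit weights, $c=\exp[z_0,\dots,z_N]$. The knots may be repeated.
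* For $F=1/\omega$, distinct knots and $\lambda_{z_j}=f_j$, the number $c$ is the divided difference of tabulated data.
* Let $f=e^{\tau t}r(t)$, where $r$ is a quotient of monic polynomials given by their zeros, with no pole at a knot. For $F=f/\omega$, with weight 1 at the knots and 0 at the poles of $r$, we get $c=f[z_0,\dots,z_N]$.

Fix integers $n_a\ge\max(1,|m_a|)$, normally with equality. We call $n=\sum_a n_a$ the size of the problem. Let $D$ and $g$ be the largest and the smallest distance between two different points of $A$. With the convention $1/0=\infty$, put

$$\ell=\log\frac{n(D+\tau)}{\min(g,1/\tau)}.$$

Throughout, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

For $\delta\in\mathbb C^A$ define

$$\|\delta\|=\max\Big\{\max_{a\ne b}\frac{|\delta_a-\delta_b|}{|a-b|},\ \tau\max_a|\delta_a|\Big\}.$$

Let $c(\delta)$ be the value of (2) when each point $a$ is moved to $a+\delta_a$ and keeps its exponent and weight. For $\|\delta\|<1$ the points stay distinct, so $c(\delta)$ is holomorphic.

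**Definition 1.** An algorithm for Problem R is *stable with respect to the knots*, with constant $k_n$, if its result satisfies

$$\tilde c=(1+\eta)\,c(\delta),\qquad |\eta|\le k_n\varepsilon,\quad\|\delta\|\le k_n\varepsilon.\tag{3}$$

This requirement is strict. Repeated knots remain repeated, and even a tight cluster keeps its shape. It also gives the usual relative perturbations. Indeed, include $0$ in $A$, with exponent zero if necessary. Then $c(\delta)=e^{\tau\delta_0}c(\delta-\delta_0)$ and $|\delta_a-\delta_0|\le k_n\varepsilon|a|$.

The sensitivity that corresponds to (3) is

$$S=|c|+\kappa,\qquad \kappa=\sup_{\|\delta\|\le1}\Big|\sum_{a\in A}\delta_a\frac{\partial c}{\partial a}\Big|,\tag{4}$$

and $S/|c|$ is the condition number.

We prove two theorems. Theorem 1 says that $c$ can always be written as a contour integral of $F$ for which the integral of $|F|$ is at most $Cn^{3/2}S$. Thus the cancellation that remains on the best contour is explained, up to a polynomial factor, by the conditioning of the problem. Theorem 2 says that such a contour can be found and used in floating point arithmetic. If $C(n^6+n^2\ell^2)\varepsilon\le1$, the resulting algorithm satisfies (3) with $k_n=O(n^{5/2})$. For divided differences of the exponential and of tabulated data one can take $\eta=0$.

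As in [12], each output has its own perturbation. Functions with branch points are not covered. The algorithm costs more than that of [12], and its absolute constants are large and have not been optimized.

Section 2 recalls earlier methods, and Section 3 describes the new one. The theorems are proved in Section 4. Section 5 contains examples.

## 2. Algorithms

The classical scheme uses the recurrence

$$f[z_j,\dots,z_k]=\frac{f[z_{j+1},\dots,z_k]-f[z_j,\dots,z_{k-1}]}{z_k-z_j}.$$

It is a case of Algorithm I of [12]. By a result of Kiełbasiński it satisfies (1) for monotonically ordered real knots (see [12, Proposition 1]). Algorithm II of [12] adds the terms $f_j/\omega'(z_j)$ and satisfies (1) for all distinct complex knots.

For the exponential, McCurdy, Ng and Parlett [11] combine the recurrence with Taylor series and repeated squaring of the table of divided differences. They obtain high relative accuracy for real knots. At complex knots the divided difference can vanish, as $\exp[0,2\pi i]$ does, so the error has to be judged against a condition number. Later methods based on scaling are due to Caliari [4], Zivcovich [14], and Gupta, Barash and Hen [6]. We know of no earlier algorithm that has been proved stable with respect to arbitrary complex knots with a constant polynomial in $N$.

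A third approach is numerical contour integration. By a *contour* for Problem R we mean a finite combination $\Gamma=\sum_j\gamma_j\Gamma_j$, with complex coefficients, of closed rectifiable curves that avoid $P$, such that

$$\sum_j\gamma_j\operatorname{ind}(\Gamma_j,a)=\lambda_a\qquad(a\in P).$$

Then $c=\frac1{2\pi i}\int_\Gamma F\,dt$. The rounding errors of a quadrature rule are governed by

$$w(\Gamma)=\frac1{2\pi}\sum_j|\gamma_j|\int_{\Gamma_j}|F|\,|dt|,\qquad W=\inf_\Gamma w(\Gamma).\tag{5}$$

Algorithm II corresponds to small circles about the knots. As they shrink, $w(\Gamma)$ tends to the sum in (1).

López-Fernández and Sauter [9] construct contours for divided differences at real knots. Bornemann [1] studies optimal circles for derivatives. Bornemann and Wechslberger [2] minimize $w(\Gamma)$ for derivatives over closed walks in a grid, and leave rigorous bounds for the optimum to future work. We take the idea of a combinatorial search on a grid from them. Theorem 1 gives such bounds for the integrands of Problem R.

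## 3. New algorithm

We use the functions

$$d(t)=\min_{a\in A}|t-a|,\qquad\sigma(t)=\sum_{a\in A}\frac{n_a}{|t-a|}.$$

**Layers.** Put $m=\sum_a m_a$ and $\operatorname{Res}_\infty F=-\sum_{a\in P}\operatorname{Res}_aF$. If $\tau=0$ and $m\le-2$, this residue is zero and we set $P^*=P$. Otherwise we set $P^*=P\cup\{\infty\}$ and $\lambda_\infty=0$. In both cases the residues on $P^*$ add up to zero.

Since $c$ is linear in the weights, their real and imaginary parts can be treated separately. For real weights let $\beta_0<\dots<\beta_s$ be their distinct values on $P^*$, and let $K_j=\{a\in P^*:\lambda_a\ge\beta_j\}$. Summation by parts gives

$$c=\sum_{j=1}^s(\beta_j-\beta_{j-1})\sum_{a\in K_j}\operatorname{Res}_aF.\tag{6}$$

Each inner sum will have its own contour.

**The grid.** Choose machine numbers $\rho$ and $H$ with

$$\frac{\min(g,1/\tau)}{16n}\le\rho\le\frac{\min(g,1/\tau)}{8n},\qquad 40n(D+\tau)\le H\le80n(D+\tau).$$

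Let $\xi_1<\dots<\xi_p$ be the distinct real parts of the points of $A$, and put

$$\sigma_1(x)=\sum_{a\in A}\frac{n_a}{|x-\operatorname{Re}a|+\rho}.$$

Start with the intervals $[\xi_1-H,\xi_1]$, $[\xi_p,\xi_p+H]$ and the two halves of every $[\xi_j,\xi_{j+1}]$. Bisect an interval $J$ with midpoint $x$ whenever

$$|J|\,\sigma_1(x)>1/1000,\tag{7}$$

and repeat until no such interval remains.

Each initial interval has one endpoint $\xi_j$, which we call its *anchor*. A point of the interval is stored as a pair consisting of the anchor and the offset from it. The two are never added. The offset is computed as a known fraction of the length of the initial interval.

Do the same for the imaginary parts, with the analogous function $\sigma_2$. The product of the two meshes divides a box into closed rectangular *cells*. The closure of the exterior of the box is one more cell, $Q_\infty$. Every $a\in P$ is a vertex of the grid, and we choose a cell $Q_a$ with a corner at $a$. Let $M$ be the number of edges.

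An edge $E$ with midpoint $t_E$ is *allowed* if it passes the tests

$$d(t_E)\ge\rho/2,\qquad\sigma(t_E)\ge\tau/80.\tag{8}$$

Its capacity is then $\operatorname{cap}(E)=|E|\,|F(t_E)|$. The other edges have infinite capacity. For a set $U$ of cells, $\operatorname{cap}(U)$ is the total capacity of its boundary edges. We say that $U$ *separates* $K\subset P^*$ if, for $a\in P^*$, the cell $Q_a$ belongs to $U$ exactly when $a\in K$.

**Algorithm III**

1. Build the grid and compute the capacities.
2. For every allowed edge compute the approximation $I_E$ of $\int_EF\,dt$ by the Gauss–Legendre rule with $q=\lceil\log_{16}(1/\varepsilon)\rceil$ nodes.
3. Form $\beta_j$ and $K_j$ for the weights $\operatorname{Re}\lambda_a$. For $j=1,\dots,s$ find a set $U_j$ that separates $K_j$ and has at most three times the least possible capacity.
4. Orient $\partial U_j$ with $U_j$ on its left and compute, with the corresponding signs,
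$$c'=\frac1{2\pi i}\sum_{j=1}^s(\beta_j-\beta_{j-1})\sum_{E\subset\partial U_j}\pm I_E.$$
5. Repeat steps 3 and 4 for the weights $\operatorname{Im}\lambda_a$ to obtain $c''$. Return $c'+ic''$.

All sums in steps 2 and 4 are evaluated by compensated summation. Step 3 is a minimum cut problem in the planar graph of cells. The use of one cut per level is familiar from total variation minimization [5].

## 4. Error analysis of the algorithm

As in [12], real arithmetic operations have relative error at most $\varepsilon$, complex operations are built from them, and overflow and underflow are ignored. We also assume that moduli and exponentials of complex machine numbers are computed with relative error $O(\varepsilon)$. Comparisons and operations on integer indices are exact. Numerical constants, such as dyadic fractions and Gauss nodes and weights, are available rounded to working precision.

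### 4.1. The best contour

**Theorem 1.** *For every instance of Problem R,*

$$\frac{S}{Cn}\le W\le Cn^{3/2}S.$$

The lower bound comes from moving the contour together with the points. For the upper bound we construct a function whose level lines are good contours.

**Lemma 1.** *If $\|\delta\|\le1/(n+3)$, then $|c(\delta)|\le3W$. Consequently $\kappa\le3(n+3)W$.*

*Proof.* Put $\theta=1/(n+3)$. By Kirszbraun's theorem [8], a Lipschitz map from a subset of the plane into the plane extends to the whole plane with the same constant. Extend $\delta$ in this way. If $\tau=1$, compose the extension with the projection onto the disc of radius $\theta$, so that also $|\delta(t)|\le\theta$.

Let $\Phi(t)=t+\delta(t)$. The maps $t+s\delta(t)$, $0\le s\le1$, are injective, so they preserve the winding numbers about the moving points. Hence $\Phi$ takes any contour $\Gamma$ to a contour for the perturbed problem.

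Each distance $|t-a|$ changes by a factor in $[1-\theta,1+\theta]$. Lengths grow by at most $1+\theta$, and $|e^{\tau t}|$ grows by at most $e^\theta$. Therefore

$$|c(\delta)|\le(1-\theta)^{-(n+2)}w(\Gamma)\le3w(\Gamma).$$

For the last claim, apply Cauchy's estimate to $\zeta\mapsto c(\zeta\delta)$ with $\|\delta\|\le1$. ∎

Let $G$ be the sum over $a\in P$ of $\lambda_a$ times the principal part of $F$ at $a$, and put

$$u=G/F.$$

This function is holomorphic outside $A$. At $a\in P$ the function $G-\lambda_aF$ is holomorphic, so $u$ is holomorphic there too and $u(a)=\lambda_a$.

For tabulated data, $u$ is the interpolating polynomial. For the exponential it is the interpolating polynomial divided by $e^t$. Level sets of such quotients are the order stars of [13]. The following identity is a form of the classical differential equation for the Cauchy transform of a weight with rational logarithmic derivative (see [10]). Its use here is that its right-hand side is controlled by $\kappa$.

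**Lemma 2.** *For $t\notin A$,*

$$F(t)u'(t)=\sum_{a\in A}\frac{1}{a-t}\,\frac{\partial c}{\partial a},\qquad |F(t)u'(t)|\le\kappa\max\Big\{\frac1{d(t)^2},\frac\tau{d(t)}\Big\}.\tag{9}$$

*Proof.* Let $\Gamma$ consist of small circles about the points $a\in P$, with coefficients $\lambda_a$ and with $t$ outside them. Then

$$G(t)=\frac1{2\pi i}\int_\Gamma\frac{F(s)}{t-s}\,ds,\qquad\frac{\partial c}{\partial a}=-\frac{m_a}{2\pi i}\int_\Gamma\frac{F(s)}{s-a}\,ds.$$

Integration by parts gives $G'(t)=\frac1{2\pi i}\int_\Gamma\frac{F'(s)}{t-s}\,ds$. Moreover,

$$\frac{F'(s)}{F(s)}-\frac{F'(t)}{F(t)}=(t-s)\sum_{a\in A}\frac{m_a}{(s-a)(t-a)}.$$

Substituting into $Fu'=G'-(F'/F)G$ proves the identity. The vector $\delta_a=1/(a-t)$ has $\|\delta\|\le\max\{d(t)^{-2},\tau/d(t)\}$, so the bound follows from (4). ∎

**Lemma 3.** *If $\tau=1$ and $\sigma(t)\le1/20$, then $|G(t)|\le4\kappa$.*

*Proof.* We integrate (9) along a ray on which $|F|$ grows exponentially. Write $a-t=r_ae^{i\theta_a}$, and put $\Lambda(\varphi)=2+2\log(1/|\sin\varphi|)$. For $x\ge0$ and $\sin\varphi\ne0$,

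$$\big|\log|1-xe^{i\varphi}|\big|\le x\Lambda(\varphi).\tag{10}$$

Indeed, the logarithm is at most $x$. It is at least $-2x$ when $x\le1/2$, and it is always at least $\log|\sin\varphi|$.

The integral of $\Lambda$ over an interval of length $2\pi/3$ is at most $4\pi/3+2\pi\log2<9$. Hence the angles $\theta\in[-\pi/3,\pi/3]$ with

$$\sum_a\frac{n_a}{r_a}\Lambda(\theta-\theta_a)>\frac14$$

form a set of measure at most $36\sigma(t)$. The angles for which the ray $t+se^{i\theta}$, $s\ge0$, comes within distance 1 of $A$ have measure at most $\sum_a2\arcsin(1/r_a)\le\pi\sigma(t)$. Since $(36+\pi)/20<2\pi/3$, some $\theta\in[-\pi/3,\pi/3]$ lies in neither set.

On this ray $|Fu'|\le\kappa$ by (9). By (10) and $\cos\theta\ge1/2$,

$$|F(t+se^{i\theta})|\ge|F(t)|\,e^{s/4}.$$

Since $G$ vanishes at infinity, $u$ tends to zero along the ray. Thus

$$|G(t)|=|F(t)u(t)|\le\int_0^\infty\kappa e^{-s/4}\,ds=4\kappa.\qquad∎$$

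Integrating (9) over the plane would give divergent integrals, or bounds that depend on the spacing of the points. We therefore make $u$ constant on the long empty annuli between clusters. Below, $\iint$ denotes an area integral and $|\nabla v|$ is the operator norm of the differential of $v$.

**Lemma 4.** *There is a Lipschitz function $v:\mathbb C\to\mathbb C$ with the following properties.*

1. *It is constant on each disc $|t-a|\le\rho$, $a\in A$, and equals $\lambda_a$ there if $a\in P$.*
2. *It is constant on $Q_\infty$, and equals zero there if $\infty\in P^*$.*
3. *If $\tau=1$, it vanishes wherever $\sigma\le1/40$.*
4. $\displaystyle\iint|F|\,|\nabla v|\le Cn^{3/2}S.$

*Proof.* **Step 1: rings.** For every nonempty $B\subset A$ fix a point $b\in B$ and put

$$g_B=\operatorname{dist}(B,A\setminus B),\qquad r_B=4n\operatorname{diam}B,\qquad R_B=\min\{g_B/(4n),1/\tau\},$$

where $g_A=\infty$. Call $B$ *isolated* if $4r_B<R_B$. All one-point sets are isolated. The *ring* of an isolated set consists of the points $t\ne b$ with $r_B\le|t-b|\le R_B$. Its *core* is the set $2r_B\le|t-b|\le R_B/2$.

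Let $t$ lie in the ring, and put $s=|t-b|$. Since $n\ge2$, the points of $B$ are at distances between $7s/8$ and $9s/8$ from $t$. The other points of $A$ are at distance at least $7s$. Hence $7s/8\le d(t)\le s$ and

$$B=\{a\in A:|t-a|\le2d(t)\}.$$

So the rings are pairwise disjoint and contain no point of $A$.

On the circle $|t-b|=s$, each $|t-a|$ is within a factor $1\pm1/(4n)$ of a constant. The constant is $s$ for $a\in B$ and $|b-a|$ otherwise. Also $\tau s\le1$. Therefore $|F|$ varies on this circle by a factor at most $e^3$.

**Step 2: making $u$ constant on the cores.** By Cauchy's theorem, the mean $\mu_B$ of $u$ over the circle does not depend on $s$. On the circle, $|u-\mu_B|\le\pi s\max|u'|$. Step 1 and (9) give

$$|F(t)|\,|u(t)-\mu_B|\le C\kappa/s.\tag{11}$$

Let $\phi_B$ vanish on $[2r_B,R_B/2]$, equal 1 at $r_B$ and $R_B$, and be linear on the two remaining intervals. The inner interval and the value at $r_B$ are omitted if $r_B=0$, and likewise the outer ones if $R_B=\infty$. Then $|\phi_B'(s)|\le2/s$. Define

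$$v_0(t)=\mu_B+\phi_B(|t-b|)\,(u(t)-\mu_B)$$

on each ring, $v_0(a)=\mu_{\{a\}}$ for $a\in A$, and $v_0=u$ elsewhere.

The function $v_0$ is locally Lipschitz and constant on each core. It has property 1, because $\rho\le R_{\{a\}}/2$ and $\mu_{\{a\}}=u(a)=\lambda_a$ for $a\in P$. By (9) and (11), almost everywhere

$$|F|\,|\nabla v_0|\le C\kappa\max\{d^{-2},\tau/d\}.\tag{12}$$

**Step 3: the region outside the cores.** Let $X$ be the set of points that lie in no core and satisfy $\tau d(t)\le1/4$. We claim that

$$\iint_Xd^{-2}\le Cn\log n.\tag{13}$$

Fix a Euclidean minimum spanning tree of $A$. Let $t\in X$ and $d=d(t)$. Delete the tree edges longer than $d/(16n^2)$, and let $B$ be the component containing a point nearest to $t$. Then $\operatorname{diam}B\le d/(16n)$. Hence $r_B\le d/4$, and every point of $B$ is at a distance between $d$ and $2d$ from $t$.

If $g_B\ge16nd$, then $R_B\ge4d$. In that case $B$ is isolated and $t$ lies in its core, which is excluded. Thus $g_B<16nd$.

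A minimum spanning tree contains an edge of least length between $B$ and its complement. This edge was deleted, so its length $L$ satisfies $d/(16n^2)<L<16nd$. Its endpoint $a\in B$ therefore satisfies

$$\frac L{16n}<|t-a|<32n^2L,\qquad d^{-2}\le4|t-a|^{-2}.$$

The integral of $4|t-a|^{-2}$ over this annulus is $8\pi\log(512n^3)$. There are fewer than $2n$ pairs of a tree edge and an endpoint. This proves (13).

**Step 4: infinity, for $\tau=0$.** By (12) and (13), $\iint|F||\nabla v_0|\le C\kappa n\log n$. The set $A$ itself is isolated, and $v_0=\mu_A$ for $|t-b|\ge8nD$.

If $m\le-2$, then $\infty\notin P^*$ and we take $v=v_0$. If $m\ge0$, then $u$ tends to zero at infinity, so $\mu_A=0$ and again we take $v=v_0$.

If $m=-1$, then $tF(t)\to1$ and $tG(t)\to c$, so $\mu_A=c$. On $|t-b|\ge8nD$ replace $v_0$ by

$$c\,\max\{0,\ 2-|t-b|/(8nD)\}.$$

In this region $|F(t)|\le2/|t-b|$, so the integral increases by at most $4\pi|c|$. In all three cases property 2 holds, since $H\ge16nD$.

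**Step 5: infinity, for $\tau=1$.** Let $\psi$ equal 0 on $[0,1/40]$, equal 1 on $[1/20,\infty]$, and be linear in between. Put $v=\psi(\sigma)v_0$. On every ring $d\le1$, so $\sigma\ge1$ and $v=v_0$. Also $\sigma\le n/H\le1/40$ on $Q_\infty$. This gives properties 1–3.

The set $\Omega=\{\sigma\ge1/40\}$ is bounded. Among sets of given area, a disc centred at $a$ maximizes the integral of $1/|t-a|$. Hence

$$|\Omega|/40\le\iint_\Omega\sigma\le2n\sqrt{\pi|\Omega|},$$

and so $|\Omega|\le Cn^2$. Splitting the next two integrals at distances $\sqrt n$ and $n$, respectively, gives

$$\iint_\Omega\frac1d\le2\pi n^{3/2}+\frac{|\Omega|}{\sqrt n}\le Cn^{3/2},$$

$$\iint_{\Omega\cap\{d\ge1\}}|\nabla\sigma|\le\sum_an_a\Big(2\pi\log n+\frac{|\Omega|}{n^2}\Big)\le Cn\log n.$$

By (12), (13) and the first of these bounds, the integral of $|F|\psi(\sigma)|\nabla v_0|$ is at most $Cn^{3/2}\kappa$.

The other term of the product rule is supported where $1/40\le\sigma\le1/20$. There $d\ge20$ and $v_0=u$, so $|Fv_0|=|G|\le4\kappa$ by Lemma 3. By the second bound this term contributes at most $C\kappa n\log n$. ∎

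We now pass to the grid. The next two lemmas allow the left-hand sides of (7) and (8) to be evaluated with relative error at most $1/10$.

**Lemma 5.** *We have $M=O(n^2\ell^2)$, and the following statements hold.*

1. *Let $E$ be allowed and put $h=1/(100\sigma(t_E))$. Then $|E|\le h/2$. The disc $|t-t_E|\le h$ contains the bounded cells adjacent to $E$ and no point of $A$. On this disc $1/3\le|F(t)/F(t_E)|\le3$.*
2. *If $E$ is not allowed, then $v$ is constant on the union of the two adjacent cells.*
3. *For $a\in P^*$ we have $v=\lambda_a$ on $Q_a$.*

*Proof.* Since $n_a\ge1$, we have $|\nabla\sigma|\le\sigma^2$. Thus $1/\sigma$ is Lipschitz with constant 1. The same holds for $1/\sigma_1$ and $1/\sigma_2$.

If $J$ is bisected, then $1/\sigma_1\le1101|J|$ on $J$. The integral of $\sigma_1$ over either half is therefore at least $1/2202$. Its integral over the whole mesh is at most $2n\log(1+3H/\rho)=O(n\ell)$. There are at most $2n$ initial intervals, so each mesh has $O(n\ell)$ intervals. This proves the bound on $M$.

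If $J$ is not bisected, then $1/\sigma_1\ge900|J|$ at its midpoint. Hence

$$|J|\le\frac1{800\,\sigma_1(x)}\qquad\text{for all }x\in J.\tag{14}$$

The same holds for the second mesh.

Consider a bounded cell containing a point $t=x+iy$. We draw two conclusions from (14).

(a) If $d(t)\ge\rho/3$, then $|x-\operatorname{Re}a|+\rho\le4|t-a|$ for all $a$. Thus $\sigma(t)\le4\sigma_1(x)$, and similarly $\sigma(t)\le4\sigma_2(y)$. Both sides of the cell are at most $1/(200\sigma(t))$.

(b) If $|t-a|\le0.6\rho$ for some $a\in A$, then $\sigma_1(x),\sigma_2(y)\ge1/(2\rho)$. The sides are at most $\rho/400$, so the cell lies within distance $\rho$ of $a$.

An allowed edge has $d(t_E)\ge\rho/3$ and $\sigma(t_E)\ge\tau/90$. The geometric claims of statement 1 follow from (a) and $h\le d(t_E)/100$. On the disc,

$$|F'/F|\le\tau+\sigma\le92\,\sigma(t_E)\le1/h,$$

which gives the bounds on $|F|$.

An edge that is not allowed has either $d(t_E)\le0.6\rho$, or $\tau=1$ and $\sigma(t_E)\le1/70$. In the first case use (b) and property 1 of Lemma 4. In the second, (a) shows that $\sigma<1/40$ on the adjacent bounded cells, so $v=0$ on both adjacent cells. Statement 3 follows from (b) and properties 1 and 2 of Lemma 4. ∎

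Let $T$ be the sum of the numbers $(\beta_j-\beta_{j-1})\operatorname{cap}(U_j)$ over all layers of the real and imaginary parts of the weights.

**Lemma 6.** *Every $K_j$, $1\le j\le s$, is separated by a set of finite capacity, and $T\le Cn^{3/2}S$.*

*Proof.* We treat the real parts. The imaginary parts are handled in the same way.

Let $v_Q$ be the mean of $\operatorname{Re}v$ over the cell $Q$, or its constant value if $Q=Q_\infty$. If $E$ is the edge between $Q$ and $Q'$, then

$$|E|\,|v_Q-v_{Q'}|\le\iint_{Q\cup Q'}|\nabla v|.\tag{15}$$

To see this, compare each mean with the mean over $E$ by integrating perpendicularly to $E$.

Put $U(y)=\{Q:v_Q>y\}$. By Lemma 5, all boundary edges of $U(y)$ are allowed, and $U(y)$ separates $K_j$ whenever $\beta_{j-1}<y<\beta_j$. An edge $E$ belongs to $\partial U(y)$ for a set of levels $y$ of measure $|v_Q-v_{Q'}|$. Hence

$$\sum_j(\beta_j-\beta_{j-1})\operatorname{cap}(U_j)\le3\int_{\mathbb R}\operatorname{cap}(U(y))\,dy=3\sum_{E\text{ allowed}}|F(t_E)|\,|E|\,|v_Q-v_{Q'}|.$$

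Every bounded cell has four edges. By (15) and statement 1 of Lemma 5, the right-hand side is at most $36\iint|F||\nabla v|$. Now apply Lemma 4. ∎

*Proof of Theorem 1.* The lower bound follows from $|c|\le W$ and Lemma 1.

For the upper bound, carry out the construction in exact arithmetic. Form $\sum_j(\beta_j-\beta_{j-1})\partial U_j$ for the real parts, and add $i$ times the corresponding combination for the imaginary parts. By Lemma 5, the result $\Gamma$ avoids $A$ and satisfies $w(\Gamma)\le3T/(2\pi)$.

The winding number of $\partial U_j$ about $a\in P$ is $\mathbf 1_{a\in K_j}-\mathbf 1_{Q_\infty\in U_j}$. If $\infty\in P^*$, it follows that $\Gamma$ has winding number $\lambda_a-\lambda_\infty=\lambda_a$ about $a$, so it is a contour.

If $\infty\notin P^*$, the winding numbers differ from the $\lambda_a$ by a common constant. Correct them by adding a multiple of a large circle. Since $F=O(|t|^{-2})$ in this case, the added weight tends to zero as the radius grows. In both cases $W\le3T/(2\pi)$, and Lemma 6 completes the proof. ∎

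### 4.2. Error analysis of Algorithm III

We use two published results.

* If $M\varepsilon$ is below a sufficiently small absolute constant, the compensated sum of at most $M$ numbers $x_j$ has error at most $C\varepsilon\sum_j|x_j|$ in the standard model [7, Section 4.3].
* In a planar network of size $M$ with any number of sources and sinks, a maximum flow, and hence a minimum cut, can be found in $O(M\log^3M)$ operations [3].

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let the points and weights of Problem R be machine numbers, and assume that*

$$C_0\,(n^6+n^2\ell^2)\,\varepsilon\le1.\tag{16}$$

*Then the result of Algorithm III satisfies*

$$|\tilde c-c|\le Cn^{5/2}\varepsilon S,\tag{17}$$

*and (3) holds with $k_n=O(n^{5/2})$.*

*The algorithm uses $O(n^3\ell^2\log(1/\varepsilon))$ floating point operations and at most $2n$ cut computations. Each cut takes $O(M\log^3M)$ comparisons and integer operations, where $M=O(n^2\ell^2)$.*

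*Proof.* **Evaluation of $F$.** Let $t=x+iy$ be a point used by the algorithm, with $x=\xi+w$, where $\xi$ is the anchor. The offset has the form

$$w=\pm(j+\theta)2^{-k}L,$$

where $j\ge0$ is an integer, $\theta\in[0,1]$ is a numerical constant, and $L$ is the length of the initial interval. It is therefore computed with relative error $O(\varepsilon)$. No long integers are needed: a bisected interval $J$ has its midpoint within $1100n|J|$ of the anchor, so $j=O(n)$.

The anchor is a nearest real part to $x$. Hence, for every $a\in A$,

$$|w|\le|x-\operatorname{Re}a|,\qquad|\xi-\operatorname{Re}a|\le2|x-\operatorname{Re}a|.$$

Thus $(\xi-\operatorname{Re}a)+w$ is computed with relative error $O(\varepsilon)$. The same applies to $y=\xi'+w'$, and so to every difference $t-a$. It follows that $d$, $\sigma$, $\sigma_1$, $\sigma_2$ and the rational part of $F$ have relative error $O(n\varepsilon)$. In particular, Lemmas 5 and 6 apply.

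If $\tau=1$, we evaluate $e^t$ as $e^{\xi+i\xi'}e^{w+iw'}$. The first argument is a machine number. On an allowed edge,

$$|w|,|w'|\le d(t)\le n/\sigma(t)\le100n,$$

so the second argument has absolute error $O(n\varepsilon)$. Hence $F(t)$ is computed in $O(n)$ operations with relative error $O(n\varepsilon)$.

**The cuts.** Fix $K_j$ and work with the computed capacities. By binary search and connectivity tests, find the least $\alpha$ such that the edges of capacity at most $\alpha$ contain a separating cut. The minimum capacity lies between $\alpha$ and $M\alpha$.

Divide all capacities by $\alpha/M$, round up to integers and truncate at $3M^2$. A minimum cut for these integers has value at most $2M^2$, so it uses no truncated edge. On the original scale, rounding up adds at most $\alpha$ to any cut. The cut found is therefore within a factor $2+O(n\varepsilon)\le3$ of the true minimum, as step 3 requires. The integer capacities have $O(\log M)$ bits. Together with the $O(Mq)$ evaluations of $F$, this gives the stated cost.

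**The forward error.** By statement 1 of Lemma 5, the $k$th Taylor coefficient of $F$ at $t_E$ has modulus at most $3|F(t_E)|h^{-k}$. On $E$ we have $|t-t_E|\le h/4$. The Gauss rule has positive weights and is exact up to degree $2q-1$. Its error is therefore at most

$$2|E|\cdot3|F(t_E)|\sum_{k\ge2q}4^{-k}\le8\varepsilon\operatorname{cap}(E).$$

With rounding errors included, $I_E$ has error at most $Cn\varepsilon\operatorname{cap}(E)$.

By the residue theorem and (6), steps 4 and 5 would return $c$ if the integrals and the arithmetic were exact. The differences $\beta_j-\beta_{j-1}$ have relative error at most $\varepsilon$. The compensated sums add at most $C\varepsilon T$, by (16). Thus $|\tilde c-c|\le Cn\varepsilon T$, and Lemma 6 gives (17).

**The backward error.** Write (17) as $|\tilde c-c|\le k\varepsilon S$, with $k=Cn^{5/2}$. If $\kappa\le|c|$, then (3) holds with $\delta=0$ and $|\eta|\le2k\varepsilon$. This includes the case $S=0$, where $\tilde c=c=0$.

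Suppose that $\kappa>|c|$, so that $S<2\kappa$. Choose $\delta^*$ with $\|\delta^*\|\le1$ such that $p(\zeta)=c(\zeta\delta^*)$ has $p'(0)=\kappa$. By Lemma 1, Cauchy's estimates and Theorem 1,

$$|p(\zeta)-c-\kappa\zeta|\le6W(n+3)^2|\zeta|^2\le Cn^{7/2}\kappa|\zeta|^2\qquad\text{for }|\zeta|\le\frac1{2(n+3)}.$$

By (16), the circle $|\zeta|=4k\varepsilon$ lies in this disc, and on it the last expression is less than $\kappa|\zeta|/2$. On the same circle $|\tilde c-c|\le\kappa|\zeta|/2$. Hence

$$|p(\zeta)-\tilde c-\kappa\zeta|<|\kappa\zeta|.$$

By Rouché's theorem, $p(\zeta)=\tilde c$ for some $|\zeta|<4k\varepsilon$. This is (3) with $\eta=0$ and $\delta=\zeta\delta^*$. ∎

In the two principal cases the factor $1+\eta$ can be absorbed in the knots.

**Proposition 1.** *Let $z_0,\dots,z_N$ be complex machine numbers, possibly repeated but not all equal, and assume (16) with $n=N+1$. Then Algorithm III returns exactly $\exp[\hat z_0,\dots,\hat z_N]$, where $|\hat z_j-z_j|\le CN^{5/2}\varepsilon$ and*

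$$|(\hat z_j-\hat z_k)-(z_j-z_k)|\le CN^{5/2}\varepsilon\,|z_j-z_k|\qquad\text{for all }j,k.\tag{18}$$

*All $N+1$ Newton coefficients can be computed with this property, each with its own perturbation, using $O(N^3\ell^2\log(1/\varepsilon))$ floating point operations and $N+1$ cuts in total.*

*Proof.* Apply Theorem 2. Translating all knots by $\log(1+\eta)$ multiplies the divided difference by $1+\eta$ and does not change the differences of the knots.

For the Newton coefficients use the same set $A$ and the same numbers $n_a$ throughout, giving exponent zero to the points not yet used. The grid is then common to all coefficients. From one coefficient to the next, each stored value of $F$ is divided by one linear factor, as in Algorithm II of [12]. The weights on $P^*$ are 0 and 1, so each coefficient needs one cut. ∎

**Proposition 2.** *Let $N\ge1$, let $z_0,\dots,z_N$ be distinct complex machine numbers, and let $f_0,\dots,f_N$ be complex machine numbers. Assume (16) with $n=N+1$. Then Algorithm III returns exactly*

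$$\tilde c=\sum_{j=0}^N\frac{f_j}{\prod_{k\ne j}(\hat z_j-\hat z_k)},$$

*with the given values $f_j$ and with knots that satisfy (18). The same result also satisfies (1), with $O(N^{7/2})$ in place of $O(N)$.*

*Proof.* The divided difference is homogeneous of degree $-N$ in the knots. Multiplying them by $(1+\eta)^{-1/N}$ removes the factor $1+\eta$ in (3) and preserves (18).

Shrinking circles about the knots show that $W\le\sum_j|f_j/\omega'(z_j)|$. The last claim now follows from (17) and $S\le CnW$. ∎

**Remark.** The value $w_N(z)$ of the interpolating polynomial at a machine number $z$ different from the knots is also covered. Take $F(t)=1/((t-z)\omega(t))$, with weights $f_j$ at the knots and $0$ at $z$, and assume (16) for this instance. Then $w_N(z)=-\omega(z)c$. The perturbation in (3) changes $\omega(z)$ by a factor $1+O(N^{7/2})\varepsilon$. Up to such a factor, the computed value is exact for the given $f_j$ and for points whose differences, including those with $z$, obey (18).

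## 5. Examples

The following examples are worked out analytically. We report no machine experiments.

**Example 1.** Let $f=\exp$ and $z_j=2ij$ for $j=0,\dots,N$. Put $e_s(t)=e^{st}$. For $0\le s\le1$,

$$|e_s[z_j,\dots,z_{j+k}]|=\frac1{k!}\Big|\frac{e^{2is}-1}{2i}\Big|^k=\frac{(\sin s)^k}{k!}.$$

In particular $|c|=(\sin1)^N/N!$. Moreover,

$$\frac{\partial c}{\partial z_j}=\exp[z_0,\dots,z_N,z_j]=\int_0^1e^{(1-s)z_j}\,e_s[z_0,\dots,z_N]\,ds.$$

Since $\cos s\ge\cos1$ on $[0,1]$, the modulus of this integral is at most $|c|\tan1/(N+1)$. Hence $S\le(1+\tan1)|c|<3|c|$. Under (16), Algorithm III has relative error $O(N^{5/2})\varepsilon$.

The sum in (1) equals $1/N!$. The last step of repeated squaring evaluates

$$c=\sum_{k=0}^Ne_{1/2}[z_0,\dots,z_k]\;e_{1/2}[z_k,\dots,z_N],$$

and the moduli of these terms add up to $(2\sin\frac12)^N/N!$. Table 1 compares the cancellation in the three methods.

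*Table 1. Sum of the moduli of the terms, divided by $|c|$, in Example 1.*

| Algorithm II of [12] | Last squaring step | Algorithm III |
|---|---|---|
| $(\sin1)^{-N}>1.18^N$ | $(\cos\frac12)^{-N}>1.13^N$ | $O(N^{3/2})$ |

**Example 2.** Fix $k\ge2$ and let $0<h\le1/4$. Take $k$ distinct knots in the disc $|t-1|\le h$, with value $1$, and $k$ distinct knots in the disc $|t+1|\le h$, with value $-1$.

The circles of radius $1/2$ about $\pm1$ give $W\le4^k$, so $S\le Ck4^k$ for every $h$. As $h\to0$, the divided difference tends to $2\operatorname{Res}_1(t^2-1)^{-k}\ne0$. For small $h$, and as long as (16) holds, the relative error of Algorithm III is therefore at most $\varepsilon$ times a constant that depends only on $k$.

On the other hand, $|\omega'(z_j)|\le(2h)^{k-1}3^k$. The sum in (1) is thus at least $3^{-k}(2h)^{1-k}$, even after any constant has been subtracted from the data. So for exact tabulated data too, the bound (17) can be smaller than (1) by an arbitrarily large factor.
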